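# Minimax Rates for Nested Expectations from I.I.D. Samples, with Smooth or Non-Smooth Outer Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nested expectation is commonly estimated from $T$ independent outer draws with $N$ independent inner draws each. Let $a$ and $b$ be the ratios of smoothness to dimension of the integrand in the inner and outer variables. For a smooth outer function, Chen, Naslidnyk and Briol obtained the error $\tilde{\mathcal O}(N^{-a}+T^{-b})$ from such data and asked for lower bounds. We determine the minimax error, up to logarithms, for all $N,T,a,b$ and every Hölder order $\gamma\in(0,2]$ of the outer function. If $\gamma\ge1+1/(2b)$, it is $(NT)^{-a-1/2}+T^{-b-1/2}$. Below this threshold, which includes the hinge $\max(z,0)$, a further term couples the two stages. We identify this term, prove that no estimator avoids it, and derive the optimal split of the budget between $N$ and $T$.

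## 1 Introduction

Let $\mathbb Q$ have density $q$ on $\Theta=[0,1]^{d_\Theta}$, and for each $\theta$ let $\mathbb P_\theta$ have density $p_\theta$ on $\mathcal X=[0,1]^{d_{\mathcal X}}$. The quantity of interest is the nested expectation
$$
I:=\mathbb E_{\theta\sim\mathbb Q}[f(J(\theta))],\qquad J(\theta):=\mathbb E_{X\sim\mathbb P_\theta}[g(X,\theta)]. \tag{1}
$$
Portfolio risk, the value of information and Bayesian design criteria all take this form, often with a function $g$ that is expensive to evaluate. The standard data are a *nested sample*
$$
\theta_1,\dots,\theta_T\overset{\rm iid}\sim\mathbb Q,\qquad x^{(t)}_1,\dots,x^{(t)}_N\overset{\rm iid}\sim\mathbb P_{\theta_t},\qquad \big(g(x^{(t)}_i,\theta_t)\big)_{i,t}. \tag{2}
$$
Its cost is $NT$. We call $\theta_t$ together with its inner draws a *scenario*. Different scenarios are independent.

Nested Monte Carlo reaches error $\Delta$ at cost $\mathcal O(\Delta^{-3})$ or $\mathcal O(\Delta^{-4})$ (Rainforth et al., 2018). Smoothness lowers this cost. Suppose that $g$ has Sobolev smoothness $s_{\mathcal X}$ in $x$ and $s_\Theta$ in $\theta$, and write
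$$
a=s_{\mathcal X}/d_{\mathcal X},\qquad b=s_\Theta/d_\Theta,\qquad m=\min(a,b).
$$
Theorem 1 of Chen, Naslidnyk and Briol (2025) shows that nested kernel quadrature (NKQ) has error $\tilde{\mathcal O}(N^{-a}+T^{-b})$, and hence cost $\tilde{\mathcal O}(\Delta^{-1/a-1/b})$. That theorem requires $s_\Theta+1$ bounded derivatives of $f$, which excludes the maxima occurring in all three of their applications. They also leave open the problem of minimax lower bounds that do not reduce to a single stage.

This paper finds the best error obtainable from the data (2). Section 3 constructs an estimator, and Section 4 gives upper and lower bounds that agree up to logarithms. They have two main consequences.

- Under the hypotheses of NKQ, the error improves to $(NT)^{-a-1/2}+T^{-b-1/2}$ and the cost to $\Delta^{-1/(m+1/2)}$. For this, $f$ needs only Hölder order $1+1/(2b)$, and that threshold is sharp.
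- For Lipschitz $f$, the optimal cost is $\Delta^{-\kappa}$ with
$$\kappa=\frac{1+\max(a,b)}{(a+\frac12)(b+\frac12)}.$$
The lower bound holds already for $f(z)=\max(z,0)$. This cost is polynomially larger than that of either stage alone.

For example, when $a=b=1$ the exponent $2$ of NKQ becomes $2/3$ for smooth $f$, and it is $8/9$ for the hinge.

## 2 Background

**Notation.** We write $\|\cdot\|$ for the $L_2$ norm under Lebesgue measure, $\|\cdot\|_s$ for the norm of the Sobolev (Slobodeckij) space $W_2^s$, and $z_+=\max(z,0)$. The norm of the Hilbert tensor product $W_2^{s_{\mathcal X}}(\mathcal X)\otimes W_2^{s_\Theta}(\Theta)$ is $\|\cdot\|_{\rm mix}$. For integer $s_\Theta$,
$$
\|g\|_{\rm mix}^2=\sum_{|\beta|\le s_\Theta}\int_\Theta\|\partial_\theta^\beta g(\cdot,\theta)\|_{s_{\mathcal X}}^2\,d\theta. \tag{3}
$$
Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, never depend on sample sizes. The notation $\tilde{\mathcal O}$ also hides logarithms.

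**Existing Methods for Nested Expectations.** The closest result is the NKQ theorem, which also appears in Chen (2026). Multilevel Monte Carlo varies $N$ across scenarios and reaches cost about $\Delta^{-2}$ (Giles, 2015). Regression across scenarios (Wang et al., 2024; Liu et al., 2023) and likelihood-ratio pooling (Feng and Song, 2020) do not exploit smoothness in $x$ and do not pass the square-root rate.

Other methods choose their own points. Quasi-Monte Carlo estimators are fast when both stages have enough coordinatewise mixed derivatives (Bartuska et al., 2023, 2024), and super-polynomial for analytic integrands (Bartuska et al., 2026). Optimal rates for approximating the function $J$ from chosen points are studied by Heinrich and Sindambiwe (1999) and Heinrich (2024). None of these results gives the minimax error for the data (2).

For a single integral over $W_2^s([0,1]^d)$, the optimal randomised rate with $M$ points is $M^{-s/d-1/2}$ (Bakhvalov, 1959; Novak, 1988). See Krieg et al. (2022) for i.i.d. points.

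**Residual Smoothing.** Our building block is the multilevel approximation scheme of Krieg (2019), specialised to piecewise polynomials. Bisect the coordinates of $[0,1]^d$ cyclically, so that level $i$ has $2^i$ congruent boxes. Let $\Pi_i$ be the $L_2$ projection onto piecewise polynomials of degree less than $\lceil s\rceil$ at level $i$, and put $\Pi_{-1}=0$. By scaling, its kernel satisfies $\Pi_i(z,z)\le C_02^i$. We denote $\Pi_i-\Pi_{i-1}$ by $D_i$ on $\Theta$ and by $E_i$ on $\mathcal X$.

Let $z_1,\dots,z_M$ be i.i.d. with a density $\pi\ge1/G$, and let $y_1,\dots,y_M$ be attached values. Fix $\alpha=\max(a,b)+1$ and an integer $H\ge4^\alpha GC_0$. Given a real *resolution* $K\in(0,M]$, let $k$ be the largest integer with $2^{k+1}H\le K$. Take disjoint batches $\mathcal B_0,\dots,\mathcal B_k$ of sizes $|\mathcal B_i|=2^iH\lfloor M/K\rfloor$. Set $\hat u_{-1}=0$ and
$$
\hat u_i=\hat u_{i-1}+\frac1{|\mathcal B_i|}\sum_{l\in\mathcal B_i}\frac{y_l-\hat u_{i-1}(z_l)}{\pi(z_l)}\,\Pi_i(\cdot,z_l). \tag{4}
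$$
The output is $\hat u_k$, or zero if $k<0$. It has the form $\sum_lw_l(\cdot)y_l$, where the functions $w_l$ do not depend on the values. We call them the *weights of resolution $K$*.

## 3 Pooled Nested Quadrature

NKQ treats each inner integral separately. Our estimator, *pooled nested quadrature* (PNQ), first learns a control variate for $g$ from many scenarios. As in NKQ, the measures and $f$ are known, and only evaluations of $g$ are counted. Put
$$
\nu:=N^{-a-1/2}T^{-m},\qquad \delta:=\min\Big\{\nu,\ (\nu^2/T)^{b/(2b+1)}\Big\}. \tag{5}
$$
We will estimate $J(\theta_t)$ without bias to accuracy $\nu$. Smoothing over $\theta$, when it helps, improves this to $\delta$.

Split the scenarios into three groups of size $T'=\lfloor T/3\rfloor$, and each inner sample into three blocks of size $N'=\lfloor N/3\rfloor$. Given a control variate $\hat g$, we refine it in scenario $t$ using the weights of resolution $N'$ of the first block:
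$$
\hat g^{(t)}=\hat g(\cdot,\theta_t)+\sum_{i\in\text{block }1}w_i(\cdot)\,(g-\hat g)(x_i^{(t)},\theta_t).
$$
For a bounded function $\phi$ on $\mathcal X$, we then estimate $\int g(x,\theta_t)\phi(x)\,dx$ by
$$
Y_t(\phi)=\int\hat g^{(t)}\phi\,dx+\frac1{N'}\sum_{i\in\text{block }2}\frac{g(x_i^{(t)},\theta_t)-\hat g^{(t)}(x_i^{(t)})}{p_{\theta_t}(x_i^{(t)})}\,\phi(x_i^{(t)}). \tag{6}
$$
Define $Y'_t(\phi)$ in the same way with block 3 in place of block 2.

**Stage I.** Take from the first group as many disjoint batches of sizes $T_k=2^k$, $k=1,2,\dots$, as fit. Start from $\hat g_0=0$. Let $r_j=\max(1,2^j/N)$ and $\eta=|a-b|/(2b)$. At step $k$, for each $j\ge0$ with $r_j\le T_k$, put
$$
K_j=\frac{c_0T_k\lambda_j}{r_j},\qquad
\lambda_j=\begin{cases}r_j^{-\eta}&a>b,\\ (r_j/T_k)^{\eta}&a<b,\\ 1/\log(eT_k)&a=b.\end{cases} \tag{7}
$$
Here $c_0\in(0,1]$ is a small constant fixed in Appendix B. Let $w^{(j)}_t$ be the weights of resolution $K_j$ of the outer points in batch $k$, and let $\Phi_j$ be an orthonormal basis of the range of $E_j$. With $\hat g_{k-1}$ as the control variate in (6), set
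$$
\hat g_k(x,\theta)=\sum_{j:\,r_j\le T_k}\ \sum_{\phi\in\Phi_j}\ \sum_{t\in\text{batch }k}w_t^{(j)}(\theta)\,Y_t(\phi)\,\phi(x).
$$
Fine detail in $x$ is thus paired with coarse resolution in $\theta$, as in sparse grids (Smolyak, 1963). The last iterate $\hat g$ is the control variate in the remaining stages.

**Stage II.** On the second group, take the weights of resolution $K=\min\{T',(T/\nu^2)^{1/(2b+1)}\}$ and set
$$
\hat J(\theta)=\sum_tw_t(\theta)\,Y_t(p_\theta).
$$
Each scenario is reweighted to the density $p_\theta$, as in likelihood-ratio pooling. Consequently, only $g$ has to be smooth in $\theta$.

**Stage III.** On the third group, let $\tilde J_t=Y_t(p_{\theta_t})$ if $\nu<T^{-b}$, and $\tilde J_t=\hat J(\theta_t)$ otherwise. For $f$ of Hölder order $\gamma$, return
$$
\hat I=\int f(\hat J)\,d\mathbb Q+\frac1{T'}\sum_t\Big[f(\tilde J_t)-f(\hat J(\theta_t))+f'(\tilde J_t)\big(Y'_t(p_{\theta_t})-\tilde J_t\big)\Big], \tag{8}
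$$
omitting the term with $f'$ when $\gamma\le1$. This combines a control functional (Oates et al., 2017) with the one-step correction of semiparametric statistics (Bickel et al., 1993).

## 4 Theoretical Results

With $\delta$ as in (5), define
$$
R_\gamma(N,T):=T^{-\min(\gamma,1)b-1/2}+(NT)^{-a-1/2}+\delta^\gamma .
$$
Let $L_T=1$ if $a\ne b$, and $L_T=(\log eT)^{2a+1}$ if $a=b$.

**Theorem 1.** *Let $s_{\mathcal X},s_\Theta>0$ and $\gamma\in(0,2]$. Assume the following.*

1. *$1/G\le q(\theta)\le G$ and $1/G\le p_\theta(x)\le G$ for all $x,\theta$.*
2. *$\|g\|_{\rm mix}\le S_1$.*
3. *If $\gamma\le1$, then $|f(z)-f(z')|\le S_2|z-z'|^\gamma$. If $\gamma>1$, then $|f'|\le S_2$ and $|f'(z)-f'(z')|\le S_2|z-z'|^{\gamma-1}$.*

*Then, for all $N,T\ge3$,*
$$
\mathbb E|\hat I-I|\le C\,L_T\,R_\gamma(N,T).
$$
*If $1\le\tau\le T/30$, a median of such estimators, computed from the same sample, has error at most $CL_TR_\gamma(N,T/\tau)$ with probability at least $1-e^{-\tau}$. The constant $C$ depends only on $G,S_1,S_2,\gamma$, the dimensions and the smoothness orders.*

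For the lower bound, take $\mathbb Q$ and all $\mathbb P_\theta$ uniform. Let
$$
\mathcal R_f(N,T)=\inf_{\check I}\sup_{\|g\|_{\rm mix}\le1}\mathbb E|\check I-I|,
$$
where $\check I$ ranges over all estimators based on (2), including randomised ones.

**Theorem 2.** *Let $s_{\mathcal X},s_\Theta>0$, $\gamma\in(0,2]$ and $N,T\ge3$, and let $f$ satisfy Assumption 3.*

*(i) If $f$ is continuously differentiable near some $z_0\in(-1,1)$ and $f'(z_0)\neq0$, then*
$$\mathcal R_f(N,T)\gtrsim T^{-b-1/2}+(NT)^{-a-1/2}.$$

*(ii) If $f(z)=z_+^\gamma$ on $[-1,1]$, then*
$$\mathcal R_f(N,T)\gtrsim T^{-\min(\gamma,1)b-1/2}+(NT)^{-a-1/2}+\delta^\gamma(\log T)^{-C}.$$

**Corollary 1.** *Put $\gamma_*=1+\frac1{2b}$, $\bar\gamma=\min(\gamma,\gamma_*)$, and*
$$
t_0=\frac1{\min(\gamma,1)b+\frac12},\qquad \kappa=\frac{1/\bar\gamma+(a-m+\frac12)t_0}{a+\frac12}.
$$
*Under the assumptions of Theorem 1, $T\asymp\Delta^{-t_0}$ and $NT\asymp\Delta^{-\kappa}$ suffice for mean error $\Delta$, up to logarithms when $a=b$. For $f$ as in Theorem 2(ii), no estimator based on (2) has a smaller cost exponent. If $\gamma\ge\gamma_*$, then $\kappa=1/(m+\frac12)$ and*
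$$
R_\gamma(N,T)\asymp T^{-b-1/2}+(NT)^{-a-1/2}. \tag{9}
$$

The proofs are in Appendices B–D. The upper bound rests on a contraction, in a norm that discounts the part of the error each scenario can repair with its own inner draws.

The main difficulty in the lower bound is that $g$ is observed exactly. The inner means must therefore be hidden by a smooth function, even at sample points that nearly coincide. We hide them with a Gaussian field, and control near-coincidences by an interpolation argument.

We now compare assumptions with Chen et al. (2025), taking $s_\Theta$ to be an integer. Assumption 1 is theirs. By (3), Assumption 2 replaces their supremum over $\theta$ by an integral. Their condition on $f$ implies Assumption 3 with $\gamma=2$, and their condition $b>1/2$ gives $\gamma_*<2$. Hence (9) applies in their setting, and it is sharp up to constants when $a\ne b$. The hard instances in Appendix C also satisfy their supremum condition.

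We do not need their restriction $a,b>1/2$, nor their condition $\|\theta\mapsto p_\theta(x)\|_{s_\Theta}\le1$. The latter gives $\iint p^2\le1=(\iint p)^2$, and so forces $\mathbb P_\theta$ to be uniform.

| Method | Cost exponent, smooth $f$ | Cost exponent, Lipschitz $f$ |
|---|---|---|
| Nested Monte Carlo | $3$ | $4$ |
| NKQ | $\frac1a+\frac1b$ | not covered |
| **PNQ, and lower bound** | $\frac1{m+1/2}$ | $\frac{1+\max(a,b)}{(a+1/2)(b+1/2)}$ |

*Table 1. Exponents $r$ in the cost $\tilde{\mathcal O}(\Delta^{-r})$ for the data (2), when $a,b>1/2$. The entries of the last row are then below $1$ and $3/2$ respectively, and both are below $\max(1/a,1/b)$.*

**Remark 4.1 (The threshold is sharp).** For $N=3$ we have $\delta^\gamma\asymp T^{-(m+1/2)\gamma/\gamma_*}$. By Theorem 2(ii), the rate on the right of (9) is therefore unattainable when $\gamma<\gamma_*$. The regularity required of $f$ decreases as $s_\Theta$ grows, whereas for NKQ it increases.

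**Remark 4.2 (Equal inner sample sizes have a polynomial price).** For Lipschitz $f$, the standard multilevel device (Giles, 2015) can be applied to the residual of Stage I. Run that stage with $N=3$ and $T=n$, a power of two. Then (12) below gives $\mathbb E\|g-\hat g\|^2\lesssim L_nn^{-2m}$.

Let $J_{-1}(\theta)=\int\hat g(x,\theta)p_\theta(x)\,dx$, and obtain $J_l$ by adding the average of $g-\hat g$ over $2^l$ inner draws. Then $\mathbb E|J_l-J|^2\lesssim2^{-l}L_nn^{-2m}$. Estimate $\mathbb E[f(J_l)-f(J_{l-1})]$ from $n2^{-l}$ scenarios for each $0\le l\le\log_2n$, and add $\int f(J_{-1})\,d\mathbb Q$. The bias and the error of each level are $\tilde{\mathcal O}(n^{-m-1/2})$, and the cost is $\mathcal O(n\log n)$. The resulting exponent $1/(m+\frac12)$ is strictly smaller than Corollary 1 permits for the hinge with a common $N$.

## 5 Conclusion

From an i.i.d. nested sample, the minimax error for outer functions of Hölder order $\gamma\in(0,2]$ is $R_\gamma(N,T)$, up to logarithms. This improves the NKQ bound on the same data and extends it to kinked outer functions. It also supplies a lower bound that involves both stages.

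The exact logarithmic factors remain open, as do unbounded domains and discontinuous $f$. Our results count evaluations of $g$ only. We have not studied the arithmetic cost of the known integrals in (6) and (8), or the empirical performance of PNQ.

## Appendix A: Results on Residual Smoothing

The Bramble–Hilbert lemma, which also holds for fractional orders (Dupont and Scott, 1980), gives $\|u-\Pi_iu\|\lesssim2^{-is/d}\|u\|_s$. Operator norms multiply on Hilbert tensor products, so under Assumption 2,
$$
\|D_iE_jg\|\lesssim2^{-ib-ja},\qquad\|D_ig\|\lesssim2^{-ib},\qquad\|E_jg\|\lesssim2^{-ja}. \tag{10}
$$
The next lemma is Krieg's argument with a noise term added.

**Lemma 1.** *Let $w_l$ be the weights of resolution $K\in(0,M]$. For every square-integrable $u$ with values in a separable Hilbert space, and every integrable $v\ge0$,*
$$
\mathbb E\Big\|u-\sum_lw_l\,u(z_l)\Big\|^2\lesssim\sum_{i\ge0}\min(1,2^i/K)^{2\alpha}\,\|(\Pi_i-\Pi_{i-1})u\|^2, \tag{W1}
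$$
$$
\mathbb E\sum_l\|w_l\|^2v(z_l)\lesssim\frac KM\int v. \tag{W2}
$$

*Proof.* If $k<0$, then $K<2H$ and the weights vanish, so both claims hold. Otherwise apply (4) to $y_l=u(z_l)+\sqrt{v(z_l)}\,\varepsilon_l$, where the $\varepsilon_l$ are independent random signs times a fixed unit vector.

Given the earlier batches, $\hat u_i$ has mean $\Pi_iu$, because $\hat u_{i-1}$ lies in the range of $\Pi_i$. Since $\|\Pi_i(\cdot,z)\|^2=\Pi_i(z,z)$, its conditional variance is at most
$$
\frac{GC_02^i}{|\mathcal B_i|}\Big(\|u-\hat u_{i-1}\|^2+\int v\Big).
$$
With $\rho=4^{-\alpha}$ and $e_i=\mathbb E\|u-\hat u_i\|^2$, this gives $e_i\le\|u-\Pi_iu\|^2+\rho e_{i-1}+2\rho\frac KM\int v$. Hence
$$
e_k\le\sum_{i=-1}^k\rho^{k-i}\|u-\Pi_iu\|^2+\frac{CK}M\int v.
$$
In the sum, $\|(\Pi_j-\Pi_{j-1})u\|^2$ has coefficient at most $2\rho^{(k-j)_+}$, and $2^k>K/(4H)$. Taking $v=0$ gives (W1), and taking $u=0$ gives (W2). ∎

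Since $\alpha>\max(a,b)$, we also have, for every $K>0$ and $\beta\in\{a,b\}$,
$$
\sum_{i\ge0}\min(1,2^i/K)^{2\alpha}2^{-2i\beta}\lesssim K^{-2\beta}. \tag{W3}
$$

## Appendix B: Proof of Theorem 1

Put $\omega_j=\min(1,2^j/N)^{2\alpha}$, and define the discounted norm $\|u\|_*^2=\sum_j\omega_j\|E_ju\|^2$ on $L_2(\mathcal X\times\Theta)$. For a fixed control variate $\hat g$, let
$$
v(\theta)=\frac1N\sum_j\omega_j\|E_j(g-\hat g)(\cdot,\theta)\|^2,\qquad\text{so that}\qquad\int v=\frac{\|g-\hat g\|_*^2}N.
$$
Given $\theta_t$ and the first inner block, $Y_t(\phi)$ and $Y_t'(\phi)$ are independent. Each has mean $\int g(x,\theta_t)\phi(x)\,dx$ and variance at most $\frac G{N'}\int(g(\cdot,\theta_t)-\hat g^{(t)})^2\phi^2$. Averaging over the first block with (W1), we obtain for any finite family $\Phi$
$$
\sum_{\phi\in\Phi}\operatorname{Var}(Y_t(\phi)\mid\theta_t)\lesssim v(\theta_t)\,\sup_x\sum_{\phi\in\Phi}\phi(x)^2. \tag{11}
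$$

**Stage I Error.** Let $e_k=\mathbb E\|g-\hat g_k\|_*^2$ and $\sigma_k^2=N^{-2a}T_k^{-2m}L_{T_k}$. By (10) and (W3), $e_0\lesssim\sigma_0^2$.

Fix $k\ge1$ and $j$ with $r_j\le T_k$. Condition on the earlier batches and on the outer points of batch $k$. Then $E_j\hat g_k$ has mean $\sum_tw_t^{(j)}(\theta)(E_jg)(\cdot,\theta_t)$. The scenarios are independent and $\sum_{\phi\in\Phi_j}\phi^2\le C_02^j$, so by (11) its variance is at most a constant times $2^j\sum_t\|w^{(j)}_t\|^2v(\theta_t)$. Lemma 1, (10) and (W3) now give
$$
\mathbb E\|E_j(g-\hat g_k)\|^2\lesssim2^{-2ja}K_j^{-2b}+\frac{2^jK_j}{NT_k}\,e_{k-1},
$$
with a constant independent of $c_0$.

Multiply by $\omega_j$ and sum over $j$. The coefficient of $e_{k-1}$ is at most a constant times
$$
c_0\sum_{2^j\le N}2^j/N+c_0\sum_{1<r_j\le T_k}\lambda_j\lesssim c_0 .
$$
For the bias terms, (7) gives
$$
\omega_j2^{-2ja}K_j^{-2b}=c_0^{-2b}N^{-2a}\min(1,2^j/N)^{2\alpha-2a}\times
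\begin{cases}T_k^{-2b}\,r_j^{-(a-b)}&a>b,\\ T_k^{-2a}\,(r_j/T_k)^{b-a}&a<b,\\ T_k^{-2a}(\log eT_k)^{2a}&a=b.\end{cases}
$$
In each case their sum is at most $Cc_0^{-2b}\sigma_k^2$. The omitted blocks, those with $r_j>T_k$, contribute at most $C(NT_k)^{-2a}\le C\sigma_k^2$. Hence
$$
e_k\le Cc_0^{-2b}\sigma_k^2+Cc_0\,e_{k-1}.
$$
Fix $c_0$ with $Cc_0\le4^{-m}/2$. As $\sigma_{k-1}^2\le4^m\sigma_k^2$, induction gives $e_k\lesssim\sigma_k^2$. The final index has $T_k\asymp T$, so
$$
\mathbb E\|g-\hat g\|_*^2\lesssim L_TN^{-2a}T^{-2m},\qquad\mathbb E\int v\lesssim L_T\nu^2. \tag{12}
$$

**Stage II Error.** Condition on $\hat g$ and on the outer points of the second group. The bias of $\hat J(\theta)$ is
$$
\int\Big(\sum_tw_t(\theta)g(x,\theta_t)-g(x,\theta)\Big)p_\theta(x)\,dx .
$$
Its absolute value is at most $G$ times the $L_2(\mathcal X)$ norm of the bracket. By (11), the variance of $\hat J(\theta)$ is at most $C\sum_tw_t(\theta)^2v(\theta_t)$.

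Integrate over $\theta$, and apply Lemma 1 to $g$ as an $L_2(\mathcal X)$-valued function. With $\delta_*=(\nu^2/T)^{b/(2b+1)}$, this gives
$$
\mathbb E\|\hat J-J\|^2\lesssim K^{-2b}+L_TK\nu^2/T\lesssim L_T(T^{-2b}+\delta_*^2).
$$
The number $\delta_*$ is a weighted geometric mean of $\nu$ and $T^{-b}$. So either $\nu<T^{-b}$ and $\delta=\nu\le\delta_*\le T^{-b}$, or $\nu\ge T^{-b}$ and $T^{-b}\le\delta=\delta_*\le\nu$. In both cases, (11) and (12) give, for $t$ in the third group,
$$
\begin{gathered}
\mathbb E|\hat J(\theta_t)-J(\theta_t)|^2\lesssim L_T(T^{-2b}+\delta^2),\qquad
\mathbb E|\tilde J_t-J(\theta_t)|^2\lesssim L_T\delta^2,\\
\mathbb E|Y_t'(p_{\theta_t})-J(\theta_t)|^2\lesssim L_T\nu^2 .
\end{gathered}\tag{13}
$$

**Stage III Error.** Let $\mathcal F$ denote the data of the first two groups. Given $\mathcal F$, the summands in (8) are i.i.d. Given also $\theta_t$ and $\tilde J_t$, the variable $Y'_t(p_{\theta_t})$ has mean $J(\theta_t)$. Assumption 3, with Taylor's formula when $\gamma>1$, yields
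$$
|\mathbb E[\hat I\mid\mathcal F]-I|\le S_2\,\mathbb E\big[|\tilde J_t-J(\theta_t)|^\gamma\mid\mathcal F\big].
$$
By Jensen's inequality and (13), the expectation of this bound is at most $CL_T\delta^\gamma$.

If $\gamma\le1$, a summand is bounded by $S_2|\tilde J_t-\hat J(\theta_t)|^\gamma$. Its second moment is then at most $CL_T(T^{-2b\gamma}+\delta^{2\gamma})$.

If $\gamma>1$, a summand is bounded by $S_2|\tilde J_t-\hat J(\theta_t)|+S_2|Y'_t(p_{\theta_t})-\tilde J_t|$. Its second moment is then at most $CL_T(T^{-2b}+\nu^2)$.

Averaging divides the conditional variance by $T'$. Since
$$
\nu T^{-1/2}\le T^{-b-1/2}+(NT)^{-a-1/2}, \tag{14}
$$
the bound on the mean error follows.

For the tail bound, split the scenarios into an odd number $k\in[8\tau,10\tau]$ of sets of size $\lfloor T/k\rfloor\ge3$, and compute (8) on each. Each error exceeds four times its mean bound with probability at most $1/4$. By Hoeffding's inequality, the error of the median does so with probability at most $e^{-k/8}\le e^{-\tau}$. ∎

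## Appendix C: Proof of Theorem 2

Write $n=NT$. Fix nonzero smooth functions $\varphi$ and $\psi$ with values in $[0,1]$, compactly supported in the interiors of $\Theta$ and $\mathcal X$ respectively. Below, $K$ is always a $d_\Theta$-th power of an integer, and $M$ a $d_{\mathcal X}$-th power. Cut $\Theta$ into $K$ equal cubes, called *cells*, and $\mathcal X$ into $M$ equal cubes. Let $\varphi_k$ and $\psi_j$ be the copies of $\varphi$ and $\psi$ rescaled to these cubes. Then
$$
\begin{gathered}
\|\psi_j\|_{s_{\mathcal X}}\lesssim M^{a-1/2},\qquad\Big\|\sum_k\xi_k\varphi_k\Big\|_{s_\Theta}\lesssim K^b\max_k|\xi_k|,\\
\Big\|\sum_{k,j}\xi_{kj}\varphi_k\psi_j\Big\|_{\rm mix}\lesssim K^bM^a\max_{k,j}|\xi_{kj}|.
\end{gathered}\tag{15}
$$
For integer orders this is scaling. Fractional orders follow from the interpolation inequality $\|u\|_s\lesssim\|u\|^{1-s/r}\|u\|_r^{s/r}$, which also holds for Hilbert-valued $u$.

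### C.1 The one-stage terms

Let $z_0$ be as in (i), and let $c>0$ be small.

Take $M\in[2n,Cn]$, and compare $g=z_0$ with $g=z_0+cM^{1/2-a}\psi_1(x)$. Both lie in the unit ball, and their values of $I$ differ by order $n^{-a-1/2}$. With probability at least $1/2$, no inner point meets the support of $\psi_1$, and the data coincide. Hence $\mathcal R_f\gtrsim n^{-a-1/2}$.

Next we use Bakhvalov's argument. Take $K\in[2T,CT]$ and $g=z_0+cK^{-b}\sum_k\xi_k\varphi_k(\theta)$, with independent fair $\xi_k\in\{0,1\}$. Then $I=f(z_0)+\mu\sum_k\xi_k$ with $|\mu|\asymp K^{-1-b}$. At least $K/2$ cells contain no outer point. Given the data, their $\xi_k$ remain independent and fair. By symmetry and Khintchine's inequality, every estimator has average error at least a constant times $|\mu|\sqrt K\asymp T^{-b-1/2}$. This proves (i).

For (ii), part (i) applies with $z_0=1/2$. If $\gamma\le1$, the last argument with $z_0=0$ has $\mu\asymp K^{-1-\gamma b}$, and gives $T^{-\gamma b-1/2}$.

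### C.2 The two-stage term

If $T$ is bounded or $N>T^{(2b+1)/\gamma}$, then $\delta^\gamma\le N^{-\gamma/2}\lesssim T^{-b-1/2}$, and C.1 suffices. So assume that $T$ is large and $N\le T^{(2b+1)/\gamma}$. Put $\Lambda=\log T\asymp\log n$. The abbreviation *w.h.p.* means with probability tending to one as $T\to\infty$, uniformly in such $N$.

We compare two priors, following the approach to non-smooth functionals of Lepski et al. (1999). Steps Two to Four provide a substitute for the observation noise in their model.

***Step One: a Gaussian reference prior.*** Let $K$ be the largest admissible value not exceeding $\min\{T,n^{(2a+1)/(2b+1)}\}$. Then $T^c\le K\le T$. Put $n_*=\Lambda n/K$ and $\ell=(n\Lambda^2)^{-1/d_{\mathcal X}}$. Choose the remaining parameters as follows.

- If $a\ge b$, take $M\in[2n_*,Cn_*]$, $B=0$ and $A=K^{-b}M^{-a}\Lambda^{-2}$.
- If $a<b$, take $M\asymp\Lambda^4$, $B=\ell^{s_{\mathcal X}}/\Lambda$ and $A=\min\{K^{-b}M^{-a}\Lambda^{-2},\,B\Lambda^{-3}n_*^{-1/2}\}$.

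In the first case, $K\asymp T$ and $\delta=N^{-a-1/2}T^{-b}$. In the second, $\delta\asymp n^{-a-1/2}K^{1/2}\le K^{-b}$. So in both cases
$$
\epsilon:=AM^{-1/2}\int\psi\ \ge\ \delta\Lambda^{-C}. \tag{16}
$$

Let $d=d_{\mathcal X}+d_\Theta\ge2$, and fix a large integer $r$. Let $h$ be the centred stationary Gaussian (Matérn) field on $\mathbb R^d$ with spectral density $(1+|\omega|^2)^{-r}$. Its covariance is integrable, and its reproducing kernel Hilbert space $\mathcal H$ is norm-equivalent to $W_2^r(\mathbb R^d)$. For $r$ large, it has any prescribed number of continuous derivatives, each of constant finite variance.

Under the prior $\mathsf P_0$, let the $\xi_{kj}$ be standard normal, independent of each other and of $h$. Set
$$
g_{\xi,h}(x,\theta)=A\sum_{k,j}\xi_{kj}\varphi_k(\theta)\psi_j(x)+B\,h(x/\ell,\theta),\qquad Z_k=M^{-1/2}\sum_j\xi_{kj}.
$$
The inner expectation is then
$$
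J=\epsilon\sum_kZ_k\varphi_k+\zeta,\qquad\zeta(\theta)=B\int h(x/\ell,\theta)\,dx. \tag{17}
$$

***Step Two: the sample points.*** List the $n$ sample points as $(x_i,\theta_i)$, so that each outer value appears $N$ times. The $x_i$ are i.i.d. uniform and independent of the outer values. The number of scenarios in a cell is binomial with mean $T/K\ge1$. It exceeds $\Lambda T/K$ with probability at most $(e/\Lambda)^\Lambda$. Hence, w.h.p.,

**(D1)** every cell contains at most $n_*$ sample points.

If $a\ge b$, call every point *heavy* and proceed to Step Four. For the rest of this step and the next, let $a<b$. Put $z_i=(x_i/\ell,\theta_i)$ and $\varrho=K^{-1/d_\Theta}$.

Considering only the $x$ coordinates, the probability that at least $l$ other points lie within distance $\rho$ of $z_i$ is at most $(Cn(\rho\ell)^{d_{\mathcal X}})^l=(C\rho^{d_{\mathcal X}}\Lambda^{-2})^l$. Since $\varrho$ is at most a negative power of $T$, a union bound gives a constant $l_0$ such that, w.h.p.,

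**(D2)** for every $i$, at most $\Lambda$ points lie within distance $2$ of $z_i$, and at most $l_0$ lie within distance $2\varrho$.

For a constant $C_1\ge1$, chosen in Step Three, define
$$
X_{ii'}=\frac{C_1^2\,\mathbf 1\{|z_i-z_{i'}|<1\}}{\max(|z_i-z_{i'}|,\varrho)^2},\qquad W_i=\prod_{i'\ne i}\max(1,X_{ii'}).
$$
The number $W_i$ will bound the cost of interpolating near $z_i$. We claim that, w.h.p.,

**(D3)** every cell has at most $C\Lambda^3n_*/t$ points with $W_i\ge t$, for $t=n_*$ and for every power of two $t\in[1,n_*]$.

To prove this, condition on outer values satisfying (D1). For $\rho\in[\varrho,2]$, at most $C\Lambda n\rho^{d_\Theta}$ indices $i'$ have $|\theta_{i'}-\theta_i|\le\rho$. Given $x_i$, the expected number of other points within distance $\rho$ of $z_i$ is therefore at most
$$
C\Lambda n\rho^{d_\Theta}(\rho\ell)^{d_{\mathcal X}}=C\rho^d/\Lambda\lesssim\rho^2/\Lambda .
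$$
Summing over the $\mathcal O(\Lambda)$ dyadic radii gives $\sum_{i'\neq i}\mathbb E[X_{ii'}\mid x_i]\le C$.

Fix a cell and a threshold $t$. For $i$ in the cell and an index set $\mathcal S\not\ni i$, consider the event $\{\prod_{i'\in\mathcal S}X_{ii'}\ge t\}$. It depends only on the points indexed by $\{i\}\cup\mathcal S$. Given $x_i$, the variables $X_{ii'}$ are independent. By Markov's inequality, the probabilities of all these events therefore sum to a number
$$
\lambda\le\frac1t\sum_{i\in\text{cell}}\mathbb E\prod_{i'\ne i}\big(1+\mathbb E[X_{ii'}\mid x_i]\big)\lesssim\frac{n_*}t .
$$
Events with disjoint index sets are independent. So the probability that $l$ of them with pairwise disjoint index sets occur is at most $\lambda^l/l!$, as in Erdős and Tetali (1990). For $l=\lceil e^2\lambda+\Lambda^2\rceil$ this is at most $e^{-\Lambda^2}$, which permits a union bound over cells and thresholds.

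If $W_i\ge t$, the event with $\mathcal S=\{i'\ne i:|z_i-z_{i'}|<1\}$ occurs. By (D2), its index set meets those of at most $\Lambda$ events of this form. Greedy selection shows that the cell has at most $\Lambda l\lesssim\Lambda^3n_*/t$ such points. This proves (D3).

Call a point *heavy* if $W_i\ge n_*$, and *light* otherwise. By (D3), each cell has $\mathcal O(\Lambda^3)$ heavy points. Summing over dyadic thresholds gives, for each cell,
$$
\sum_{i\in\text{cell},\ i\text{ light}}W_i\lesssim\Lambda^4n_*. \tag{18}
$$

***Step Three: local interpolation.*** Assume (D2). Let $u$ be smooth and supported within distance $\varrho$ of $z_i$, with $|\partial^\beta u|\le U\varrho^{-|\beta|}$ for $|\beta|\le l_0$. We construct a smooth $F$, supported in the open unit ball around $z_i$, such that
$$
F(z_{i'})=u(z_{i'})\ \text{ for all }i',\qquad\|F\|_r^2\lesssim U^2W_i. \tag{19}
$$
Call $i'$ *near* if $|z_{i'}-z_i|\le2\varrho$, and *far* if $2\varrho<|z_{i'}-z_i|<1$. Let $n_{\rm far}$ be the number of far points, and put
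$$
V(z)=\prod_{i'\text{ far}}\Big(1-\frac{\langle z-z_i,\,z_{i'}-z_i\rangle}{|z_{i'}-z_i|^2}\Big).
$$
On the support of $u$, each factor lies in $[1/2,3/2]$ and has gradient at most $1/(2\varrho)$. Thus $\tilde u=u/V$, extended by zero, is smooth. By the Leibniz rule, $|\partial^\beta\tilde u|\le C^{n_{\rm far}}U\varrho^{-|\beta|}$ for $|\beta|\le l_0$.

Let $v_0=z_i,v_1,\dots,v_l$ be the near points, so that $l<l_0$. Their Kergin interpolant is the polynomial
$$
P(z)=\sum_{k=0}^l\int_{\substack{t_1,\dots,t_k\ge0\\t_1+\dots+t_k\le1}}\nabla^k\tilde u\Big(v_0+\sum_{j=1}^kt_j(v_j-v_0)\Big)[z-v_0,\dots,z-v_{k-1}]\,dt .
$$
It agrees with $\tilde u$ at $v_0,\dots,v_l$ (Micchelli, 1980). By this formula, its coefficients in powers of $z-z_i$ are at most a constant times $C^{n_{\rm far}}U\varrho^{-l}$.

Let $\chi_0$ be a smooth cutoff, supported in the open unit ball and equal to one on the ball of radius $1/2$. Set $F(z)=\chi_0(z-z_i)P(z)V(z)$. At near points $F=u$, and at all other sample points both functions vanish. Multiplication by the factor of $V$ indexed by $i'$ increases the $W_2^r$ norm by a factor of at most $C/|z_{i'}-z_i|$. Therefore
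$$
\|F\|_r\lesssim U\varrho^{-l}\prod_{i'\text{ far}}\frac C{|z_{i'}-z_i|}.
$$
This gives (19) once $C_1$ is large enough in terms of $r$, $d$ and $l_0$.

***Step Four: the data do not determine $Z$.*** We show that, w.h.p. over the sample points,
$$
\operatorname{Cov}_{\mathsf P_0}(Z\mid\text{data})\succeq\tfrac13\,\mathrm{Id}_K. \tag{20}
$$
Fix $y\in\mathbb R^K$. Let $\mathcal J_k$ index the cubes of $\mathcal X$ that contain no heavy point of cell $k$. In both cases $|\mathcal J_k|\ge M/2$. Put $\xi'_{kj}=y_k\sqrt M/|\mathcal J_k|$ for $j\in\mathcal J_k$, and $\xi'_{kj}=0$ otherwise. Then $Z(\xi')=y$ and $|\xi'|^2\le2|y|^2$.

We seek $h'\in\mathcal H$ with $\|h'\|_{\mathcal H}\le|y|$ such that $g_{\xi',h'}$ vanishes at every sample point. If $a\ge b$, all points are heavy and $h'=0$ works.

Let $a<b$. View $A\varphi_k\sum_j\xi'_{kj}\psi_j$ as a function of $z=(x/\ell,\theta)$. Split it with a smooth partition of unity at scale $\varrho$, whose supports have diameter at most $\varrho$ and bounded overlap. Since $\ell M^{1/d_{\mathcal X}}\le1$, each piece satisfies the derivative bounds of Step Three with $U\lesssim A|y_k|$.

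Discard the pieces that vanish at all sample points. For each remaining piece, choose a point $z_i$ where it is nonzero, and form $F$ as in (19). This point is light and belongs to cell $k$. Each point is chosen $\mathcal O(1)$ times.

Set $h'=-B^{-1}\sum F$, summing over all cells and remaining pieces. Then $g_{\xi',h'}$ vanishes at every sample point. By (D2), at most $\mathcal O(\Lambda)$ of the supports overlap at any location. Hence, by (18) and (19),
$$
\|h'\|_{\mathcal H}^2\lesssim\frac\Lambda{B^2}\sum\|F\|_r^2\lesssim\frac{\Lambda^5A^2n_*}{B^2}|y|^2\le\frac{|y|^2}\Lambda .
$$
So $\|h'\|_{\mathcal H}\le|y|$ for large $T$.

The conditional variance of a Gaussian linear functional, given finitely many others, is the squared distance of its representer from the span of theirs. Equivalently, it is the squared norm of the functional restricted to their common kernel, here in $\mathbb R^{K\times M}\oplus\mathcal H$. Testing on $(\xi',h')$ gives $\operatorname{Var}(\langle y,Z\rangle\mid\text{data})\ge|y|^4/(3|y|^2)$ for $y\ne0$. This proves (20).

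***Step Five: two indistinguishable priors.*** Let $Z_0$ be standard normal, and let $\vartheta$ be the argument of $\mathbb E[(Z_0)_+^\gamma e^{\mathrm i\Lambda Z_0}]$. Define
$$
\chi(z)=\tfrac12\big(\cos(\Lambda z-\vartheta)-\mathbb E\cos(\Lambda Z_0-\vartheta)\big),\qquad\frac{d\mathsf P_\pm}{d\mathsf P_0}=\prod_{k=1}^K\big(1\pm\chi(Z_k)\big).
$$
Since $|\chi|\le1$ and $\mathbb E\chi(Z_0)=0$, these are probability measures.

Fix sample points for which (20) holds. Given the data, $Z$ has under $\mathsf P_0$ the law of $Z'+Z''/\sqrt3$, where $Z''$ is standard normal in $\mathbb R^K$ and independent of $Z'$. For every real $z$, we have $|\mathbb E\chi(z+Z_0/\sqrt3)|\le e^{-\Lambda^2/6}$.

The likelihood ratio of the data is $\mathbb E_{\mathsf P_0}[d\mathsf P_\pm/d\mathsf P_0\mid\text{data}]$. Integrating first over $Z''$ shows that it lies between $(1-e^{-\Lambda^2/6})^K$ and $(1+e^{-\Lambda^2/6})^K$. Both bounds tend to one. So the total variation distance between the laws of the data under $\mathsf P_+$ and $\mathsf P_-$ tends to zero.

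***Step Six: the priors lie in the class and separate $I$.*** Under $\mathsf P_\pm$, the rows of $\xi$ are i.i.d., each with density at most twice the Gaussian one. The law of $h$ is unchanged. So w.h.p. all $|\xi_{kj}|$ and all $|Z_k|$ are at most $\Lambda$. By (15), the first term of $g_{\xi,h}$ then has norm $\mathcal O(1/\Lambda)$.

By stationarity, scaling and interpolation, the second term has expected squared norm $\mathcal O(B^2\ell^{-2s_{\mathcal X}})=\mathcal O(\Lambda^{-2})$. This remains true with $s_\Theta$ replaced by $\lceil s_\Theta\rceil+d_\Theta$, so Sobolev embedding also controls suprema over $\theta$. Hence, w.h.p., $\|g\|_{\rm mix}\le1$ and $\sup|J|\le1$.

If $a\ge b$, then $\zeta=0$. If $a<b$, integrability of the covariance and (16) give
$$
\mathbb E\|\zeta/\epsilon\|^2\lesssim B^2\ell^{d_{\mathcal X}}/\epsilon^2\lesssim\Lambda^C/K .
$$
For $0<\gamma\le2$, we have $|(u+v)_+^\gamma-u_+^\gamma|\lesssim|v|^\gamma+(1+|u|)|v|$. Recall that $K\ge T^c$. By (17) and the inequalities of Markov and Chebyshev, w.h.p. under $\mathsf P_\pm$,
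$$
\frac I{\epsilon^\gamma\int\varphi^\gamma}=\frac1K\sum_k(Z_k)_+^\gamma+o(\Lambda^{-\gamma-1})=\mu_\pm+o(\Lambda^{-\gamma-1}),
$$
where $\mu_\pm=\mathbb E[(Z_0)_+^\gamma(1\pm\chi(Z_0))]$. By the choice of $\vartheta$,
$$
\mu_+-\mu_-=\frac1{\sqrt{2\pi}}\Big|\int_0^\infty t^\gamma e^{-t^2/2+\mathrm i\Lambda t}\,dt\Big|+\mathcal O(e^{-\Lambda^2/2}).
$$
Rotate the contour by substituting $t=e^{\mathrm i\pi/8}u/\Lambda$. Dominated convergence shows that $\Lambda^{\gamma+1}$ times the modulus of the integral tends to $\Gamma(\gamma+1)$.

Thus $I$ concentrates under the two priors around two centres at distance $\Delta_0\asymp\epsilon^\gamma\Lambda^{-\gamma-1}$, with deviations $o(\Delta_0)$.

Suppose that an estimator had mean error at most $\Delta_0/16$ throughout the unit ball. By Markov's inequality, choosing the centre nearest to it would identify the prior with error probability at most $1/4+o(1)$ under each of $\mathsf P_\pm$. This contradicts Step Five. Hence $\mathcal R_f\gtrsim\Delta_0\gtrsim\delta^\gamma\Lambda^{-C}$, by (16). ∎

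## Appendix D: Proof of Corollary 1

Since $\delta\le(\nu T^{-1/2})^{1/\gamma_*}$, the condition $\gamma\ge\gamma_*$ gives $\delta^\gamma\le\nu T^{-1/2}$. Then (9) follows from (14). In this case $1/\bar\gamma=bt_0$, and substitution gives $\kappa=1/(m+\frac12)$.

For every $\gamma$, the definitions give
$$
1/\bar\gamma\ge bt_0,\qquad1/\bar\gamma+t_0/2\ge1,\qquad(NT)^{a+1/2}=T^{a-m+1/2}/\nu. \tag{21}
$$
The first relation implies $\kappa\ge t_0$. Take $T=3\lceil\Delta^{-t_0}\rceil$ and $N=3\lceil\Delta^{t_0-\kappa}\rceil$. Then $\nu\asymp\Delta^{1/\bar\gamma}$ and $(NT)^{-a-1/2}\le\nu T^{-1/2}\lesssim\Delta$. Moreover, $\delta^\gamma\le\nu^\gamma\lesssim\Delta$ if $\gamma\le\gamma_*$, and $\delta^\gamma\le\nu T^{-1/2}$ otherwise. So $R_\gamma\lesssim\Delta$, and Theorem 1 gives sufficiency.

Conversely, suppose that $R_\gamma(N,T)\le\Delta<1$. Then $T\ge\Delta^{-t_0}$, and there are three cases.

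- If $\gamma\ge\gamma_*$, then also $NT\ge\Delta^{-1/(a+1/2)}$, so $NT\ge\Delta^{-\kappa}$.
- If $\gamma<\gamma_*$ and $\delta=\nu$, then $\nu\le\Delta^{1/\gamma}$, and (21) gives $NT\ge\Delta^{-\kappa}$.
- If $\gamma<\gamma_*$ and $\delta<\nu$, then $\nu>T^{-b}$, which forces $m=a$. By (5) and (21), $(NT)^{a+1/2}=\delta^{-\gamma_*}\ge\Delta^{-1/\gamma-t_0/2}$. Again $NT\ge\Delta^{-\kappa}$.

By Theorem 2(ii), mean error $\Delta$ forces $R_\gamma\lesssim\Delta(\log T)^C$. Either $T\ge\Delta^{-\kappa}$ already, or $\log T\lesssim\log(1/\Delta)$. In both cases, $NT\gtrsim\Delta^{-\kappa}(\log(1/\Delta))^{-C'}$ for small $\Delta$. ∎
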